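```latex
\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\pf}[1]{\smallskip\noindent{\bf Proof of #1:}}
\newcommand{\epf}{\hfill\rule{.1in}{.1in}\smallskip}

\title{\LARGE\bf Global Distributed Feedback Control of Jointly Detectable
Multi-Channel Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns continuous-time, multi-channel nonlinear systems which are
jointly detectable in the sense of input/output-to-state stability. The agents
controlling such a system pass sub-states of their controllers, without noise or
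delay, over a fixed, strongly connected neighbor graph. It is proved that, for any
prescribed positive message dimensions, a smooth time-invariant distributed
controller can make the closed-loop system globally asymptotically stable if and
only if two plainly necessary conditions hold: some continuous centralized
controller stabilizes the system globally, and some smooth distributed controller
with these message dimensions stabilizes it locally. No growth condition, normal
form or forward completeness is assumed. When local exponential stability is also
required, the second condition becomes a rank test on the linearization. The
message dimensions needed for global stabilization are then exactly those dictated
by the fixed eigenvalues of the linear theory. In particular, one scalar per agent
is enough for a centrally stabilizable system whose linearization is controllable,
observable and cyclic. If the controllers need only be continuous and the message
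dimensions are free, the local condition disappears, and global stabilizability by
distributed control is equivalent to global stabilizability by centralized control.
An example shows that these conclusions can fail without detectability.
\end{abstract}

\begin{IEEEkeywords}
Multi-channel nonlinear systems, global distributed stabilization, fixed
eigenvalues, message dimensions.
\end{IEEEkeywords}

\section{Introduction}

A basic question in distributed control is whether a network of agents, each
attached to one part of a process, can stabilize every process which a single
controller attached to all of it can stabilize. For linear processes and strongly
connected networks the answer is yes, and Liu, Wang, Fullmer and Morse \cite{LWFM}
have related the size of the messages required to the fixed eigenvalues of the
process. The goal of this paper is to answer the corresponding global question for
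detectable nonlinear processes. The process considered has $m\geq2$ channels and is
described by
\begin{equation}\label{plant}
\dot x=f(x,u_1,\dots,u_m),\qquad y_i=h_i(x),\qquad i\in\m=\{1,\dots,m\},
\end{equation}
where $x\in\R^n$, $u_i\in\R^{p_i}$ and $y_i\in\R^{q_i}$. The maps $f$ and $h_i$ are
continuously differentiable and vanish at the origin. We write $u$ and $y=h(x)$ for
the stacked input and output, and $|\cdot|$ for the Euclidean norm.

Agent $i$ reads $y_i$ and sets $u_i$. It also hears from the agents in a fixed set
$\N_i\subset\m$ of \emph{neighbors}, which contains $i$. The \emph{neighbor graph}
$\mathbb N$ has an arc from $j$ to $i$ when $j\in\N_i$. As in \cite{LWFM}, the state
of agent $i$'s controller consists of a shared sub-state $x_i\in\R^{n_i}$, here
called its \emph{message}, and a private sub-state $z_i$ of any finite dimension.
A \emph{distributed controller} with \emph{message dimensions} $n_1,\dots,n_m$ is
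thus a system
\begin{equation}\label{dist}
(u_i,\dot x_i,\dot z_i)=g_i(y_i,z_i,x_{\N_i}),\qquad i\in\m,
\end{equation}
where $x_{\N_i}$ lists the $x_j$ with $j\in\N_i$, and $g_i(0)=0$. Nothing but the
$x_i$ is transmitted. A \emph{centralized controller} is a system
\begin{equation}\label{cent}
(u,\dot z_0)=g_0(y,z_0),\qquad z_0\in\R^{n_0},
\end{equation}
with $g_0(0)=0$. A controller is of class $C^r$ if its defining maps are, and
``smooth'' means $C^\infty$.

\subsection{The Problem}

A controller is \emph{locally stabilizing} if the origin of the closed-loop system,
whose state includes all controller states, is asymptotically stable. It is
\emph{globally stabilizing} if, in addition, every maximal solution, from every
initial state of the process and the controller, exists for all $t\geq0$ and tends
to the origin. Uniqueness of solutions is not required.

System \eqref{plant} is called \emph{jointly detectable} if there are a proper,
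positive definite $C^1$ function $\Psi$ and a class $\mathcal K$ function $\kappa$
such that
\begin{equation}\label{ioss}
\nabla\Psi(x)f(x,u)\leq-\Psi(x)+\kappa(|(u,h(x))|)\qquad\text{for all }x,u.
\end{equation}
This is the Lyapunov characterization of input/output-to-state stability
\cite{KSW}. For a linear system it is ordinary detectability from all outputs taken
together. It holds for every $f$, with $\Psi=|x|^2$, whenever $h$ is proper and
vanishes only at the origin. In particular it holds for every interconnection of
subsystems in which each agent measures the state of its own subsystem.

\smallskip\noindent{\em Global Distributed Control Problem:} Given a jointly
detectable system \eqref{plant}, a strongly connected neighbor graph and positive
integers $n_i$, determine when there is a globally stabilizing distributed
controller with message dimensions $n_i$, and construct one when there is.

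\subsection{Summary}

The main result, Theorem \ref{main} in \S\ref{results}, says that the problem is
solvable exactly when it can be solved globally without the distributional
constraint and locally with it. For smooth controllers and local exponential
stability, the local question is a linear one. This gives a necessary and
sufficient rank condition on the message dimensions (Theorem \ref{rank}). An example
in \S\ref{nodetect} shows that detectability cannot simply be omitted.

Three difficulties arise which have no linear counterpart. First, the process may
escape to infinity in an arbitrarily short time, and the agent able to prevent this
may be far from the only agent able to see it. Second, far from the origin each
agent may need all of the measurements, to an accuracy which increases with the size
of the state, whereas a message may be a single scalar. Third, whatever mechanism
overcomes these difficulties must be an autonomous differential equation which works
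from every initial state and afterwards returns to the origin.

In \S\ref{extended} the given local and centralized controllers are combined into
one centralized feedback law which is distributed near the origin. In
\S\ref{controller} this law is implemented over the network. Each agent encodes what
it knows by moving one coordinate of its message until the decoded value is nearly
correct. Its followers receive wrong data while it searches. The key observation is
that a counter driven by the search bounds the total effect of the wrong data, before
anything is known about whether the search succeeds. Finally, \S\ref{continuous}
shows that for continuous controllers with large enough messages, the local
condition follows from the centralized one (Theorem \ref{cont}).

\subsection{Background}

For linear systems, \cite{LWFM} proves that joint controllability, joint
observability and strong connectivity permit distributed stabilization at any rate.
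It also recasts the problem as a decentralized one for a system extended by
integrators, so that the theory of fixed eigenvalues \cite{WD,CM,AC} yields
sufficient message dimensions. The reading of the fixed eigenvalue test as a cut
condition is developed in \cite{PS}. Other distributed designs allow locally computed
gains and plug-and-play operation \cite{KLS}, or dispense with knowledge of the other
agents' inputs \cite{sep,ZYCP}. All of these works concern linear processes. The
limited range of validity of a linear model is among the unresolved issues listed at
the end of \cite{LWFM}.

For nonlinear processes, distributed observers have been obtained under structural
hypotheses \cite{BM,WIL}. Arguments based on large constant gains \cite{TP,LS}
generally lead to semiglobal conclusions unless growth is restricted. The step from
semiglobal to global is not routine. Output feedback can fail because of finite
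escape times \cite{MPD}, and a globally stabilizing state feedback need not tolerate
small measurement errors \cite{Freeman}. Stabilization of nonlinear systems through
a limited channel is studied in \cite{LH,DI}, but with a sampled encoder which sees
the whole state and is synchronized with its decoder. We know of no earlier
characterization of global stabilizability of \eqref{plant} by controllers of the
form \eqref{dist}, even with unrestricted message dimensions.

Several ingredients of the construction are borrowed. State-norm estimators come
from \cite{KSW}, and their use in global output feedback from \cite{PA}. The problem
of uniting a local and a global controller is treated in \cite{PP}, and in
\cite{PT} by hybrid output feedback with norm estimators. Lemma \ref{unite} is a
time-invariant variant without jumps. Dynamically adjusted high gains appear in
\cite{Praly}. Searching along a dense curve is M{\aa}rtensson's idea \cite{Mart},
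and sweeping back and forth over ever larger ranges is Nussbaum's \cite{Nuss}. Both
were devised to find unknown controller parameters, whereas here they are used to
transmit data.

\section{Stabilizability by Distributed Control}\label{results}

This section states the main result and works out what it says about message
dimensions.

\subsection{From Local to Global Stabilization}

\begin{theorem}\label{main}
Suppose that \eqref{plant} is jointly detectable and $\mathbb N$ is strongly
connected. Let $n_i\geq1$, $i\in\m$, and $r\in\{0,1,\dots,\infty\}$. There is a
globally stabilizing $C^r$ distributed controller with message dimensions $n_i$ if
and only if
\begin{enumerate}
\item[(i)] there is a globally stabilizing continuous centralized controller, and
\item[(ii)] there is a locally stabilizing $C^r$ distributed controller with message
dimensions $n_i$.
\end{enumerate}
Moreover, suppose that (i) holds, that $r\geq1$, and that a controller as in (ii)
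and a number $\nu\geq1$ are given. Then the global controller can be chosen so that
the spectrum of its closed-loop linearization consists of the spectrum produced by
the given controller together with real eigenvalues no greater than $-\nu$.
\end{theorem}

Necessity is immediate, since a distributed controller is in particular a
centralized one. The rest of the theorem is proved in \S\ref{extended} and
\S\ref{controller}.

\subsection{Fixed Eigenvalues and Message Dimensions}

Let $A$, $B_i$, $C_i$ be the coefficient matrices of the linearization of
\eqref{plant} at the origin. For $\s\subset\m$, let $B_{\s}$ be the block row of the
$B_i$, $i\in\s$, let $C_{\s}$ be the block column of the $C_i$, $i\in\s$, and let
$\N_{\s}=\bigcup_{i\in\s}\N_i$.

\begin{theorem}\label{rank}
Suppose that \eqref{plant} is jointly detectable and $\mathbb N$ is strongly
connected. Let $n_i\geq1$, $i\in\m$, and $\nu_0\geq0$. The following are equivalent.
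\begin{enumerate}
\item[(a)] There is a smooth, globally stabilizing distributed controller with
message dimensions $n_i$ whose closed-loop linearization has its spectrum in
$\operatorname{Re}\lambda<-\nu_0$.
\item[(b)] There is a continuous, globally stabilizing centralized controller, and
for all $\s\subset\m$, including $\emptyset$ and $\m$, and all $\lambda$ with
$\operatorname{Re}\lambda\geq-\nu_0$,
\begin{equation}\label{cut}
\operatorname{rank}\begin{bmatrix}\lambda I-A&B_{\m-\s}\\ C_{\s}&0\end{bmatrix}
+\sum_{j\in\N_{\s}-\s}n_j\ \geq\ n .
\end{equation}
\end{enumerate}
\end{theorem}

\pf{Theorem \ref{rank}} Following \cite{LWFM}, regard a linear distributed
controller as a decentralized controller for the linear system with state
$(x,x_1,\dots,x_m)$ whose $i$th channel has input $(u_i,\dot x_i)$ and output
$(C_ix,x_{\N_i})$. By \cite{WD}, such a controller can put the spectrum in
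$\operatorname{Re}\lambda<-\nu_0$ if and only if all fixed eigenvalues of this system
lie there. By \cite{AC}, $\lambda$ is fixed if and only if, for some $\s$, the matrix
formed from this system in the manner of \eqref{cut} has rank less than
$n+\sum_jn_j$.

After permuting rows and columns, that matrix is the direct sum of the matrix in
\eqref{cut} and one block for each $x_j$. The $j$th block has an identity among its
input columns if $j\notin\s$, and an identity among its output rows if
$j\in\N_{\s}$. At least one of these cases occurs. The block has rank $2n_j$ if both
occur and rank $n_j$ otherwise. So \eqref{cut} holds for all the stated $\s$ and
$\lambda$ exactly when a linear distributed controller gives the linearization a
spectrum in $\operatorname{Re}\lambda<-\nu_0$.

If (a) holds, linearizing the controller therefore gives (b). If (b) holds, the
linear controller just described stabilizes \eqref{plant} locally, and Theorem
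\ref{main} with $r=\infty$ and $\nu=\nu_0+1$ gives (a). \epf

Strong connectivity makes $\N_{\s}-\s$ nonempty for each nonempty proper subset
$\s$. The rank in \eqref{cut} is at least $\operatorname{rank}(\lambda I-A)$. For
$\s=\emptyset$ and $\s=\m$, \eqref{cut} is the Hautus test. Hence we have the
following.

\begin{corollary}
Suppose that $\mathbb N$ is strongly connected and that \eqref{plant} is jointly
detectable, is globally stabilizable by a continuous centralized controller, and has
a jointly controllable and jointly observable linearization. Then \eqref{plant} can
be globally stabilized, with any prescribed local convergence rate, by a smooth
distributed controller in which each $n_i$ is the largest geometric multiplicity of
an eigenvalue of $A$. If $A$ is cyclic, the messages are scalars.
\end{corollary}

\smallskip\noindent{\bf Example:} Let $\mathbb N$ be the directed cycle
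$1\to2\to\dots\to m\to1$, and let
\[
\dot x=ax+\varphi(x)+u_m,\qquad y_1=x\in\R^n,
\]
where $\varphi$ is any smooth map with $\varphi(x)=O(|x|^2)$ at the origin. The other
outputs are zero and the other inputs have no effect. Take $\nu_0=0$. If $a=-1$,
scalar messages suffice, whatever the value of $n$ and however fast $\varphi$ grows.
If $a=1$, then \eqref{cut} holds exactly when $n_i\geq n$ for all $i<m$. The example
also explains why the $n_i$ are assumed positive. Let $a=-1$, $\varphi(x)=|x|^2x$ and
$n_1=0$. Then (i) and (ii) hold, but $u_m$ cannot depend on $x$, so solutions with
large $x(0)$ escape in finite time.

\subsection{Detectability Cannot Be Omitted}\label{nodetect}

\noindent{\bf Example:} Let $m=2$, let $\mathbb N$ be complete, and consider the
system with state $x=(p,q)\in\R^2$ given by
\[
\dot p=-p,\qquad \dot q=-q+(u_2-p)^2q^3,\qquad y_1=p,\qquad y_2=0 .
\]
The centralized law $u_2=y_1$ makes it globally exponentially stable, and $u=0$ makes
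it locally exponentially stable. Take any continuous distributed controller, with
messages of any dimension. Start it at zero and let $p(0)=1$, so that $u_2(0)=0$. The
equations for $p$ and the controller do not involve $q$. Fix a solution of them. Then
$|u_2-p|\geq1/2$ on some interval $[0,t_0]$, and $q$ escapes before $t_0$ if $q(0)$
is large enough. Thus no distributed controller is globally stabilizing.

\section{The Extended System}\label{extended}

The purpose of this section is to replace the two controllers in Theorem \ref{main}
by one static feedback law for a larger system. Here and in \S\ref{controller}, the
hypotheses of the theorem and conditions (i) and (ii) are assumed. The maps $g_0$ and
$g_1,\dots,g_m$ are those of the controllers in (i) and (ii), and $\nu\geq1$ is
fixed. We also fix a smooth function $\chi:\R\to[0,1]$ with $\chi=0$ on
$(-\infty,1]$ and $\chi=1$ on $[2,\infty)$.

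We shall use Kurzweil's converse theorem \cite{Kurz,TP2}. If the origin is an
asymptotically stable equilibrium of a continuous vector field $F$, then its domain
of attraction is open and carries a smooth positive definite function $V$, with
compact sublevel sets, such that $\nabla V\,F<0$ except at the origin. Such a $V$
will be called a Lyapunov function. In the global case, composing $V$ with a rapidly
increasing function gives one for which $\nabla V\,F\leq-1$ outside a compact set.

\subsection{Estimating the Size of the State}

Considering separately the cases $\Psi\geq2\kappa$ and $\Psi<2\kappa$ in
\eqref{ioss} gives $\nabla(\Psi^N)f\leq-\frac N2\Psi^N+N(2\kappa)^N$ for every
integer $N\geq1$. We may therefore assume that \eqref{ioss} holds with $-\nu\Psi$ in
place of $-\Psi$. Choose a smooth function $\bar\kappa$ such that $\bar\kappa(0)=0$,
$\bar\kappa(s)>0$ for $s>0$, and $\bar\kappa(s^2)\geq\kappa(\sqrt m\,s)$ for
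$s\geq1$. Give agent $i$ the scalar filter
\begin{equation}\label{omega}
\dot\omega_i=-\nu\omega_i+\bar\kappa(|u_i|^2+|y_i|^2).
\end{equation}
Give it also integrators with states $\xi_i\in\R^{n_i}$ and $\zeta_i$, which will
hold the shared and private sub-states of the local controller. Agent 1 is given
further integrators with states $z_0\in\R^{n_0}$ and $\tau\in\R$. The derivatives of
all integrator states are treated as new inputs. The result is the \emph{extended
system}
\begin{equation}\label{ext}
\dot X=F(X,U),\qquad Y=H(X).
\end{equation}
Its state $X$ consists of $x$, $z_0$, $\tau$ and all $\xi_i,\zeta_i,\omega_i$. Its
$i$th channel has input $U_i=(u_i,\dot\xi_i,\dot\zeta_i)$ and output
$Y_i=(y_i,\xi_i,\zeta_i,\omega_i)$, except that $U_1$ also contains
$(\dot z_0,\dot\tau)$ and $Y_1$ also contains $(z_0,\tau)$.

\begin{lemma}\label{norm}
There is a class $\mathcal K_\infty$ function $\rho$ such that every solution of
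\eqref{ext}, under any continuous input, satisfies
\begin{equation}\label{D}
|X(t)|\leq\rho\big(|Y(t)|+ce^{-t}\big)
\end{equation}
for a constant $c$ depending on $X(0)$. The same is true if $\tau$ is deleted from
$X$ and $Y$.
\end{lemma}

\pf{Lemma \ref{norm}} By the choice of $\bar\kappa$, for each $\epsilon>0$ there is
an $N_\epsilon\geq1$ such that
$\kappa(|(u,y)|)\leq\epsilon+N_\epsilon\sum_i\bar\kappa(|u_i|^2+|y_i|^2)$. Hence
$D=\Psi-N_\epsilon\sum_i\omega_i$ satisfies $\dot D\leq-\nu D+\epsilon$. With
$c=\Psi(x(0))+\sum_i|\omega_i(0)|$, it follows that
\[
\Psi(x(t))\leq\inf_{\epsilon>0}\Big[\epsilon+mN_\epsilon\big(|Y(t)|+ce^{-t}\big)\Big].
\]
The right side is a finite, nondecreasing function of $|Y(t)|+ce^{-t}$ which tends to
zero with its argument. Since $\Psi$ is proper and positive definite, and every
component of $X$ other than $x$ appears in $Y$, the lemma follows. \epf

\subsection{Uniting the Two Controllers}

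Let $U=K^0(Y)$ be the feedback law
\[
(u_i,\dot\xi_i,\dot\zeta_i)=g_i(y_i,\zeta_i,\xi_{\N_i}),\quad i\in\m,\qquad
\dot z_0=-\nu z_0,\qquad\dot\tau=-\nu\tau .
\]
Its $i$th component will be written $K^0_i(Y_i,\xi_{\N_i})$. By (ii), and because
the filters \eqref{omega} are stable, $K^0$ stabilizes \eqref{ext} locally.

\begin{lemma}\label{unite}
There is a $C^r$ map $K^1$, vanishing on a neighborhood of the origin, such that
$U=K^0(Y)+K^1(Y)$ stabilizes \eqref{ext} globally.
\end{lemma}

\pf{Lemma \ref{unite}} In this proof only, $X$, $Y$, $U$ and $K^0$ are written
without the entries $\tau$ and $\dot\tau$. Let $K^g$ be the law which applies
\eqref{cent} and sets $\dot\xi_i=-\xi_i$ and $\dot\zeta_i=-\zeta_i$. By (i) it is
globally stabilizing. Let $V^0$ and $V^g$ be Lyapunov functions for $K^0$ and $K^g$.
Choose the following in order, all sublevel sets being taken at positive levels:
\begin{itemize}
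\item a sublevel set $\B$ of $V^0$ on which $|Y|<1$;
\item a sublevel set $\B'$ of $V^g$ contained in the interior of $\B$;
\item $s_1\in(0,1)$ such that the ball $|X|\leq\rho(3s_1)$ lies in the interior of $\B'$;
\item a sublevel set $\B''$ of $V^0$ on which $|Y|<s_1$;
\item $s_0\in(0,s_1)$ such that the ball $|X|\leq\rho(3s_0)$ lies in $\B''$.
\end{itemize}
The set $\mathcal D=\{X:\ |Y|\geq s_1,\ |X|\leq\rho(2|Y|)\}$ is closed, omits the
origin, and meets each set $|Y|\leq N$ in a compact set. A continuous map can be
approximated by a smooth one to within any positive continuous tolerance.
Approximating $K^g$ therefore gives a smooth $\tilde K$ with
$\nabla V^g(X)F(X,\tilde K(Y))<0$ on $\mathcal D$.

By compactness there is a $t_0>0$ such that no solution starting in $\B'$ can leave
$\B$ within time $t_0$ while $U$ is a convex combination of $K^0(Y)$ and
$\tilde K(Y)$. Take intervals $I_1,I_1',I_2,I_2',\dots$ of the positive axis, in
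this order, with gaps of length $t_0$ between them and with lengths tending to
infinity. Let $\beta:\R\to[s_1,1]$ be smooth, equal to $s_1$ on each $I_k$ and to $1$
on each $I_k'$. Consider the law
\[
U=K^0(Y)+\chi\Big(\frac{|Y|}{\beta(\tau)}\Big)\big(\tilde K(Y)-K^0(Y)\big),\qquad
\dot\tau=-\nu\tau+\chi\Big(\frac{|Y|}{s_0}\Big)(1+\nu\tau).
\]
It has the required form, so it stabilizes locally. It remains to show that every
solution tends to zero.

Fix a solution. By \eqref{D}, whenever $|X|$ is large enough we have
$|Y|\geq\max\{2,c\}$. Then $X\in\mathcal D$ and $U=\tilde K(Y)$, so $V^g$ decreases.
Thus $X$ is bounded. Since $|\tau|$ grows at most linearly, the solution exists for
all time. Consider only times at which $ce^{-t}\leq s_0$. If $|Y|\leq2s_0$ at one
such time, then $X\in\B''$. There $U=K^0(Y)$, so $X$ remains in $\B''$ and tends to
zero, and then $\tau\to0$.

Suppose instead that $|Y|>2s_0$ at all such times, so that $\dot\tau=1$. While
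$\tau\in I_k$ and $X$ is not interior to $\B'$, \eqref{D} gives $|Y|>2s_1$. Hence
$X\in\mathcal D$ and $U=\tilde K(Y)$, and $V^g$ decreases at a rate bounded away from
zero. For large $k$, therefore, $X\in\B'$ at the end of $I_k$ and $X\in\B$ at the
start of $I_k'$. During $I_k'$ the state remains in $\B$ and $U=K^0(Y)$. For large
$k$ this brings $|Y|$ below $2s_0$, which is a contradiction. \epf

From now on $V$ denotes a Lyapunov function for the law of Lemma \ref{unite}, chosen
so that
\[
\alpha(X)=-\nabla V(X)F\big(X,K^0(Y)+K^1(Y)\big)
\]
is at least $1$ outside a compact set.

\section{The Distributed Controller}\label{controller}

This section shows how the agents can implement the law of Lemma \ref{unite} without
enlarging their messages.

\subsection{Structure of the Controller}

In addition to its part of the extended system, agent $i$ keeps the following
variables.

\smallskip\noindent{\em A table.} The vector $w_i=(w_{i1},\dots,w_{im})$ is agent
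$i$'s estimate of $Y$. The entry $w_{ii}$ is $Y_i$ itself, and the other entries are
controller states. For $k\neq i$, let $j(i,k)\in\N_i$ be the vertex preceding $i$ on
a chosen shortest path from $k$ to $i$. The entry $w_{ik}$ will be copied from that
neighbor.

\smallskip\noindent{\em A level.} The scalar $\ell_i$ is agent $i$'s estimate of how
large the signals in the network are. Write $v_i=(w_i,\ell_i)$, and note that
$|\xi_i|\leq|v_i|$.

\smallskip\noindent{\em An offset and a counter.} These are scalars $\sigma_i$ and
$\theta_i$. With $b_i$ the first unit vector of $\R^{n_i}$, agent $i$'s message is
\begin{equation}\label{msg}
x_i=\xi_i+\sigma_ib_i .
\end{equation}

Agent $i$ would like to transmit the whole vector $(\xi_i,v_i)$. Choose a smooth
curve $\bar\gamma_i$ in the space of such vectors for which
$\bar\gamma_i([s,\infty))$ is dense for every $s$, and define the \emph{decoder}
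\[
\gamma_i(x_i)=\big(1-\chi(|x_i|)\big)\,(x_i,0)+\chi(|x_i|)\,\bar\gamma_i(b_i^\top x_i).
\]
Then $\gamma_i(x_i)=(x_i,0)$ for $|x_i|\leq1$, and every line parallel to $b_i$ has a
dense image under $\gamma_i$. Each agent which receives $x_j$ computes
$(\hat\xi_j,\hat w_j,\hat\ell_j)=\gamma_j(x_j)$.

A \emph{gain function} is a smooth nondecreasing map $[0,\infty)\to[1,\infty)$ which
is constant on $[0,1]$. Every finite nondecreasing function on $[0,\infty)$ is
bounded above by one. The design parameters are two gain functions $L$ and $M$ and a
number $\delta>0$. Put
\begin{gather*}
a_i=\chi\Big(\frac{|v_i|}{2\delta}\Big),\qquad
\bar a_i=1-\chi\Big(\frac{|v_i|}{\delta}\Big),\qquad
R_i=\big|(v_i,\gamma_i(x_i))\big|,\\
\Delta_i=M(|\ell_i|)\,\big|\big(\gamma_i(x_i)-(\xi_i,a_iv_i),\ \bar a_i\sigma_i\big)\big|,
\qquad S_i=M(R_i)^2(1+\theta_i^2)\,\chi(\Delta_i).
\end{gather*}
Thus $\Delta_i$ measures how wrong the message is, and $S_i$ is the speed at which a
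better one is sought. The factor $a_i$ excuses the agent from sending $v_i$ when
$v_i$ is small. The factor $\bar a_i$ obliges it to use a small offset when $v_i$ is
smaller still.

Fix a smooth $G:\R\to\R$ with $|G'|\leq1$ which is unbounded both above and below on
$[0,\infty)$. Agent $i$'s controller consists of \eqref{omega} and
\begin{align}
U_i&=K^0_i(Y_i,\hat\xi_{\N_i})+K^1_i(w_i),\label{cU}\\
\dot w_{ik}&=L(|\ell_i|)\,(\hat w_{j(i,k)k}-w_{ik}),\qquad k\neq i,\label{cw}\\
\dot\ell_i&=-\nu\tanh\ell_i+M(|v_i|)\,\chi(|w_i|^2-\ell_i)
 +\sum_{j\in\N_i}M(|\hat\ell_j|)\,\chi(\hat\ell_j-\ell_i),\label{cl}\\
\dot\sigma_i&=-\nu\sigma_i+S_iG'(\theta_i),\label{cs}\\
\dot\theta_i&=S_i-\nu\big(1-\chi(2\Delta_i)\big)\tanh\theta_i.\label{ct}
\end{align}
Use \eqref{msg} to take $x_i$ as a state variable in place of $\xi_i$, and let $z_i$
consist of the agent's other states. The equations then have the form \eqref{dist}.
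They are of class $C^r$, because each unsquared norm occurs inside a function which
is constant near zero.

\begin{proposition}\label{attract}
The parameters $L$, $M$ and $\delta$ can be chosen, with $L\geq\nu$, so that every
maximal solution of the closed-loop system \eqref{ext}, \eqref{cU}--\eqref{ct} exists
for all $t\geq0$ and tends to the origin.
\end{proposition}

\subsection{Choice of the Parameters}\label{gains}

Let $Z$ consist of $X$ and all $w_{ik}$ with $k\neq i$. Write
$\operatorname{dist}(k,i)$ for the length of a shortest path from $k$ to $i$, and
define
\[
e_{ik}=w_{ik}-w_{j(i,k)k},\qquad
\Phi=\sum_{k\neq i}(2m)^{-\operatorname{dist}(k,i)}|e_{ik}|,\qquad
\V=V+\Phi^2,\qquad \A=\alpha+\Phi^2 ,
\]
where the sum is over all ordered pairs. Summing along paths gives
$|w_i-Y|\leq(2m)^m\Phi$. Hence $\V$ is a proper, positive definite, locally Lipschitz
function of $Z$, and $\A$ is bounded away from zero outside each neighborhood of
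$Z=0$. Choose $c_1>0$ so that on $\mathcal O=\{Z:\V\leq2c_1\}$,
\begin{equation}\label{O}
|w_i|\leq1,\qquad K^1(w_i)=0,\qquad K^1(Y)=0,\qquad i\in\m .
\end{equation}
Choose $\mu_1>0$ so that $\A\geq4\mu_1$ wherever $\V\geq c_1$. Let
\[
R=\max_iR_i,\qquad d=\max_j|\gamma_j(x_j)-(\xi_j,v_j)|,\qquad
\underline L=\min_iL(|\ell_i|).
\]
Call a closed-loop state \emph{regular} if $|X|\leq\rho((m+1)R+1)$. At a regular
state, $Z$, the decoded messages, $U$ and $\dot Y$ are bounded by a function of $R$
which does not depend on the design parameters. Differential inequalities below are
understood to hold almost everywhere.

\begin{lemma}\label{basic}
There is a nondecreasing function $\Gamma$, independent of $L$, $M$ and $\delta$,
such that at regular states
\begin{equation}\label{Vdot}
\dot\V\leq-\alpha+\mu_1-\underline L\,\Phi^2+\Gamma(R)\Phi+\Gamma(R)L(R)\,d .
\end{equation}
\end{lemma}

\pf{Lemma \ref{basic}} By \eqref{cU}, $\dot V$ is a continuous function of $X$, the
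$w_i$ and the $\hat\xi_j$. It equals $-\alpha$ when all $w_i=Y$ and all
$\hat\xi_j=\xi_j$. A continuous function on a compact set changes between two points
by at most $\mu_1$ plus a constant times their distance. Hence
$\dot V\leq-\alpha+\mu_1+\Gamma_1(R)(\Phi+d)$ for some nondecreasing $\Gamma_1$.

Let $L_i=L(|\ell_i|)\leq L(R)$ and $j=j(i,k)$. From \eqref{cw},
\[
\frac{\mathrm d}{\mathrm dt}|e_{ik}|\leq-L_i|e_{ik}|+L(R)d+|\dot w_{jk}| .
\]
Here $|\dot w_{jk}|\leq L_j|e_{jk}|+L(R)d$ if $j\neq k$, and $\dot w_{kk}=\dot Y_k$.
For given $j\neq k$, fewer than $m$ agents $i$ have $j(i,k)=j$. For each of them the
weight of $|e_{ik}|$ in $\Phi$ is $1/2m$ times that of $|e_{jk}|$. Therefore
\[
\dot\Phi\leq-\tfrac12\underline L\,\Phi+m^2\big(|\dot Y|+2L(R)d\big).
\]
Multiply by $2\Phi$, add the estimate for $\dot V$, and use $L\geq1$ and the bounds on
$\Phi$ and $|\dot Y|$ in terms of $R$. This gives \eqref{Vdot}. \epf

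Let $\phi(s)=6(s+3m+2)$ and $p_0=2m(\pi+\nu)$. The parameters are now chosen in the
following order.
\begin{enumerate}
\item Choose $L$ so that $L(s)\geq\nu+\Gamma(\phi(s))^2/\mu_1$.

\item Choose a nondecreasing function $W\geq\max\{1,\Gamma L\}$ such that at regular
states
\begin{equation}\label{W}
1+|\dot Z|+|\dot V|+|\dot\V|+\A\leq W(R).
\end{equation}
This can be done before $M$ and $\delta$ are known, since they do not appear in the
equations for $Z$.

\item Choose $\delta\in(0,1/8]$ so that $8\delta W(\phi(1))\leq\mu_1$, and set
$\delta'=\delta/(5m^2)$. Choose $c_2,\mu_2>0$ so that $|Y|\leq\delta'$ wherever
$V\leq2c_2$, and $\alpha\geq2\mu_2$ wherever $V\geq c_2$.

\item Choose $\eta>0$ so small that
\begin{equation}\label{eta}
\eta p_0<\min\{c_1,c_2,\mu_1,\mu_2,\tanh\delta'\}
\end{equation}
and
\begin{equation}\label{local}
\dot V\leq-\alpha+\mu_2\quad\text{whenever }Z\in\mathcal O\text{ and }
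\max_j|\hat\xi_j-\xi_j|\leq2\eta .
\end{equation}
The latter is possible by \eqref{O} and the compactness of $\mathcal O$. Since
$p_0>4$, \eqref{eta} gives $4\eta\leq\min\{\mu_1,\delta'\}$.

\item Choose $M$ so that
\begin{equation}\label{M}
\eta M(s)\geq W(\phi(s))\big(1+\phi(s)^2\big).
\end{equation}
In particular $M\geq1/\eta\geq4$.
\end{enumerate}

\subsection{Analysis}

Proposition \ref{attract} will now be proved for these parameters. Each term of
\eqref{cl} which contains $\chi$, and each $S_i$, responds to a \emph{test}. The
point at which $M$ is evaluated in the factor multiplying $\chi$ is called the
\emph{size} of the test:
\[
\begin{array}{lll}
\mathsf E_i:&\Delta_i<2,&\text{of size }R_i;\\[2pt]
\mathsf T_i:&|w_i|^2-\ell_i<2,&\text{of size }|v_i|;\\[2pt]
\mathsf N_{ij}:&\hat\ell_j-\ell_i<2,&\text{of size }|\hat\ell_j|,\quad j\in\N_i .
\end{array}
\]
When a test fails, the corresponding factor $\chi$ equals $1$. A test of size $s$ is
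\emph{urgent} if $\phi(s)\geq R$. A state is \emph{good} if every test is passed, and
\emph{bad} otherwise. Passing $\mathsf E_j$ implies
\begin{equation}\label{err}
|\gamma_j(x_j)-(\xi_j,a_jv_j)|\leq\frac2{M(|\ell_j|)}\leq2\eta,\qquad
|\gamma_j(x_j)-(\xi_j,v_j)|\leq2\eta+4\delta\leq1 .
\end{equation}

No agent knows $R$. The next lemma shows that at every bad state there is
nevertheless an agent which is reacting at a speed suited to $R$.

\begin{lemma}\label{urgent}
If every urgent test is passed, then the state is good and $R\leq\phi(|\ell_j|)$ for
all $j\in\m$.
\end{lemma}

\pf{Lemma \ref{urgent}} A test is urgent exactly when its size is at least
$R_*=R/6-3m-2$. Choose $i$ with $R_i=R$. Test $\mathsf E_i$ is urgent, so \eqref{err}
gives $R\leq3|v_i|+1$. Then $\mathsf T_i$ is urgent, and so $|w_i|^2<\ell_i+2$. This
implies $|w_i|\leq\ell_i+3$ and $|\ell_i|\leq\ell_i+4$. Hence $R\leq6\ell_i+22$, and
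$\ell_i\geq R/6-4$.

Suppose that $\ell_j\geq R/6-4-3k$ for some agent $j$ and some integer
$0\leq k\leq m-1$. Then $\ell_j\geq R_*+1$, so $\mathsf E_j$ is urgent, and
\eqref{err} gives $\hat\ell_j\geq\ell_j-1\geq R_*$. For every $j'$ with
$j\in\N_{j'}$, test $\mathsf N_{j'j}$ is therefore urgent, and so
$\ell_{j'}\geq R/6-4-3(k+1)$. Every vertex can be reached from $i$ in at most $m-1$
steps. It follows that $\ell_j\geq R_*$ and $\hat\ell_j\geq R_*$ for all $j$. Thus
every test is urgent, and both assertions follow. \epf

Along a solution, define
\[
P=\sum_{i\in\m}\left(\frac{\dot\ell_i+\nu\tanh\ell_i}{1+\ell_i^2}
+\frac{S_i}{1+\theta_i^2}\right).
\]
All $2m$ terms are nonnegative.

\begin{lemma}\label{budget}
At bad states, $W(R)\leq\eta P$. On every interval $[t_1,t_2]$ on which a solution
exists,
\begin{equation}\label{intP}
\int_{t_1}^{t_2}P\,\mathrm dt\leq p_0(1+t_2-t_1).
\end{equation}
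\end{lemma}

\pf{Lemma \ref{budget}} By Lemma \ref{urgent}, at a bad state some urgent test fails.
Let $s$ be its size. If it is $\mathsf T_i$ or $\mathsf N_{ij}$, then
$P\geq M(s)/(1+\ell_i^2)$, where $|\ell_i|\leq R\leq\phi(s)$. If it is $\mathsf E_i$,
then $P\geq M(s)^2\geq M(s)$. In either case \eqref{M} gives
$\eta P\geq W(\phi(s))\geq W(R)$. Next, by \eqref{ct},
\[
P\leq2m\nu+\frac{\mathrm d}{\mathrm dt}\sum_i(\arctan\ell_i+\arctan\theta_i).
\]
Integration gives \eqref{intP}. \epf

The bound \eqref{intP} will be used through the following comparison lemma.

\begin{lemma}\label{compare}
Let $\psi$ be locally absolutely continuous on an interval $[t_0,T)$ on which a
solution exists. Suppose that $\dot\psi\leq-\mu+\eta P$ wherever $\psi\geq b$, and
that $\mu>\eta p_0$. Then $\psi$ is bounded above. If $T=\infty$, then
$\psi\leq b+\eta p_0$ for all large $t$.
\end{lemma}

\pf{Lemma \ref{compare}} If $\psi\geq b$ on $[t_1,t_2]$, then \eqref{intP} gives
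$\psi(t_2)\leq\psi(t_1)+\eta p_0-(\mu-\eta p_0)(t_2-t_1)$. So $\psi$ cannot remain
above $b$ forever, and it rises by at most $\eta p_0$ during any stay above $b$. \epf

\begin{lemma}\label{ineq}
At regular states,
\begin{equation}\label{main1}
\dot\V\leq-\A+3\mu_1+\eta P .
\end{equation}
Moreover $\bar\ell=\max_i\ell_i$ satisfies
\begin{equation}\label{main2}
\dot{\bar\ell}\leq-\nu\tanh\bar\ell+\eta P\qquad\text{wherever}\quad
\bar\ell\geq\max\big\{0,\ \max_i|w_i|^2-1\big\}.
\end{equation}
\end{lemma}

\pf{Lemma \ref{ineq}} At a bad state, \eqref{main1} follows from \eqref{W} and Lemma
\ref{budget}. At a good state, Lemma \ref{urgent} gives
$\underline L\geq1+\Gamma(R)^2/\mu_1$. Since
$\Gamma\Phi\leq\mu_1+\Gamma^2\Phi^2/\mu_1$, \eqref{Vdot} yields
$\dot\V\leq-\A+2\mu_1+W(R)d$. For some $j$,
\[
d\leq2/M(|\ell_j|)+(1-a_j)|v_j| .
\]
By Lemma \ref{urgent} and \eqref{M}, $W(R)$ times the first term is at most
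$2\eta\leq\mu_1/2$. The second term is at most $4\delta$, and it vanishes unless
$|\ell_j|\leq1$, in which case $R\leq\phi(1)$. So $W(R)$ times the second term is
also at most $\mu_1/2$. This proves \eqref{main1}.

For \eqref{main2}, let $\ell_i=\bar\ell$. Then $\chi(|w_i|^2-\ell_i)=0$. If a neighbor
$j$ passes $\mathsf E_j$, then $\hat\ell_j\leq a_j\ell_j+2\eta\leq\bar\ell+1$, so its
term in \eqref{cl} vanishes. If it fails $\mathsf E_j$, its term is at most
\[
M(R_j)\leq\eta M(R_j)^2=\eta S_j/(1+\theta_j^2).
\]
These terms add up to at most $\eta P$. \epf

So far nothing prevents a counter $\theta_i$ from reaching infinity in finite time.
This is where the density of the code is needed.

\begin{lemma}\label{complete}
Every maximal solution exists for all $t\geq0$.
\end{lemma}

\pf{Lemma \ref{complete}} Suppose that a maximal solution is defined on $[0,T)$ with
$T<\infty$. We first show that $Z$ and the levels have limits at $T$. Since
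$|Y|\leq mR$, \eqref{D} shows that at irregular states $R<c$ and
$|X|\leq\rho((m+1)c)$. Thus $Z$ and $\dot Z$ are bounded at the times when the state
is irregular. By \eqref{main1}, Lemma \ref{compare} applies to $\V$ with $\mu=\mu_1$
and a large enough $b$. Hence $Z$ is bounded. Then \eqref{main2} and Lemma
\ref{compare} show that the $\ell_i$ are bounded above. Since $\ell_i+\nu t$ is
nondecreasing, each $\ell_i$ has a finite limit at $T$.

At good states $R\leq\phi(|\ell_1|)$, so $\dot Z$ is bounded there. At bad regular
states $|\dot Z|\leq W(R)\leq\eta P$. By \eqref{intP}, $\dot Z$ is integrable on
$[0,T)$, and so $Z$ has a limit at $T$.

Fix $i$, and regard $\Delta_i$ as a continuous function of $v_i$ and $\sigma_i$. At
the limiting value of $v_i$ there is a $\sigma^*$ for which $\Delta_i<1$. Indeed, if
$|v_i|\leq2\delta$, then $a_i=0$ and $|\xi_i|\leq1$, so $\sigma^*=0$ gives
$\Delta_i=0$. Otherwise $\bar a_i=0$, and $\sigma^*$ exists because
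$\gamma_i(\xi_i+\R b_i)$ is dense. Consequently there are a compact interval $J$ of
positive length and a $T'<T$ such that $S_i=0$ whenever $t\geq T'$ and
$\sigma_i\in J$. While in $J$, $\sigma_i$ obeys $\dot\sigma_i=-\nu\sigma_i$ and so has
bounded speed. Increase $T'$ until too little time remains for $\sigma_i$ to cross
$J$. Then $\sigma_i$ is bounded on at least one side on $[T',T)$.

By \eqref{cs} and \eqref{ct},
\begin{equation}\label{sweep}
\left|\frac{\mathrm d}{\mathrm dt}\big(\sigma_i-G(\theta_i)\big)+\nu\sigma_i\right|\leq\nu .
\end{equation}
If $\sigma_i$ is bounded below, then $\sigma_i-G(\theta_i)$ is bounded above, and so
$G(\theta_i)$ is bounded below. Likewise, if $\sigma_i$ is bounded above, so is
$G(\theta_i)$. Since $\theta_i$ is continuous and $G$ is unbounded in both directions
on every half-line $[s,\infty)$, either case forces $\theta_i$ to be bounded above. It
is bounded below because $\dot\theta_i\geq-\nu$. Now \eqref{sweep} is a stable linear
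equation for $\sigma_i-G(\theta_i)$ with bounded input, so $\sigma_i$ is bounded. The
whole state is therefore bounded on $[0,T)$, contrary to maximality. \epf

\pf{Proposition \ref{attract}} Fix a maximal solution. By Lemma \ref{complete} it
exists for all time. By \eqref{D} its state is regular once $ce^{-t}\leq1$. Then
\eqref{main1}, \eqref{eta} and Lemma \ref{compare} show that $Z\in\mathcal O$ for all
large $t$. We consider only such times.

\emph{Step 1: eventually $|v_i|\leq\delta$ for all $i$.} At good states,
\eqref{err} and \eqref{local} give $\dot V\leq-\alpha+\mu_2$. At bad states,
\eqref{W} and Lemma \ref{budget} give $\dot V\leq-\alpha+\eta P$. So
$\dot V\leq-\mu_2+\eta P$ wherever $V\geq c_2$. By Lemma \ref{compare}, eventually
$V\leq2c_2$, and hence $|Y|\leq\delta'$.

Let $j=j(i,k)$ and suppose that eventually $|w_{jk}|\leq b$. At good states
\eqref{err} gives $|\hat w_{jk}|\leq b+\delta'$. At bad states
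$|\dot w_{ik}|\leq\eta P-1$. Hence, by \eqref{cw},
\[
\frac{\mathrm d}{\mathrm dt}|w_{ik}|\leq-\delta'+\eta P\qquad\text{wherever }
|w_{ik}|\geq b+2\delta' ,
\]
and so eventually $|w_{ik}|\leq b+3\delta'$. By induction on
$\operatorname{dist}(k,i)$, eventually $|w_{ik}|\leq3m\delta'$ for all $i$ and $k$.

Since $|w_i|\leq1$, \eqref{main2} gives
$\dot{\bar\ell}\leq-\tanh\delta'+\eta P$ wherever $\bar\ell\geq\delta'$. Thus
eventually $\bar\ell\leq2\delta'$. Also $\liminf\ell_i\geq0$, because
$\dot\ell_i\geq-\nu\tanh\ell_i$. Altogether
$|v_i|\leq(3m^2+2)\delta'\leq\delta$ for all large $t$.

\emph{Step 2: the searches stop.} From then on $a_i=0$, $\bar a_i=1$,
$|\xi_i|\leq\delta$ and $M(|\ell_i|)=M(0)$. If $|\sigma_i|\leq1/2$, then $|x_i|\leq1$
and $\Delta_i=\sqrt2\,M(0)|\sigma_i|$. If $|\sigma_i|>1/2$, then $\Delta_i>2$. So
$\Delta_i\leq1$ exactly when $|\sigma_i|\leq\bar\sigma$, where
$\bar\sigma=1/(\sqrt2\,M(0))$. On this interval $\dot\sigma_i=-\nu\sigma_i$, so the
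interval is never left once it is entered.

Suppose it is never entered. Then $\sigma_i$ keeps one sign, $\dot\theta_i=S_i\geq0$,
and
\[
\frac{\mathrm d}{\mathrm dt}\big(\sigma_i-G(\theta_i)\big)=-\nu\sigma_i .
\]
If $\sigma_i>\bar\sigma$, this gives $G(\theta_i)\to+\infty$. If
$\sigma_i<-\bar\sigma$, it gives $G(\theta_i)\to-\infty$. Neither is possible. For
either $\theta_i$ converges, or it increases continuously to infinity and
$G(\theta_i)$ is unbounded in both directions. Hence the interval is entered, and
$\sigma_i\to0$.

\emph{Step 3: convergence.} For large $t$ we now have $\Delta_i\leq1/2$ and
$\gamma_i(x_i)=(\xi_i+\sigma_ib_i,0)$ for all $i$. The controller equations reduce to
\begin{equation}\label{near}
\begin{gathered}
U_i=K_i^0\big(Y_i,(\xi_j+\sigma_jb_j)_{j\in\N_i}\big),\qquad
\dot w_{ik}=-L(0)w_{ik},\\
\dot\ell_i=-\nu\tanh\ell_i,\qquad\dot\sigma_i=-\nu\sigma_i,\qquad
\dot\theta_i=-\nu\tanh\theta_i .
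\end{gathered}
\end{equation}
So the states $w_{ik}$, $\ell_i$, $\sigma_i$ and $\theta_i$ tend to zero. Since $Z$
remains in the compact set $\mathcal O$, \eqref{O} gives
$\dot V\leq-\alpha(X)+o(1)$ as $t\to\infty$. Therefore $X\to0$. \epf

\pf{Theorem \ref{main}} Necessity has already been noted. Under (i) and (ii), the
controller above is of class $C^r$ and has message dimensions $n_i$. By Proposition
\ref{attract} it drives every solution to the origin. On a neighborhood of the origin
it is given by \eqref{near}. There the states $w_{ik}$, $\ell_i$, $\sigma_i$,
$\theta_i$ decrease in norm, and $\dot V+\alpha$ tends to zero uniformly with the
$\sigma_i$. Each small sublevel set of $V$ is therefore inv
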